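# Robust Chaos and Universal Mean-Field Dynamics by a Network of Monotonic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursion for the overlap and the activity of an extremely diluted Hebbian network which infers concepts from samples. Its chaotic solutions have been attributed to the non-monotonicity of the neurons. We prove that monotonic neurons suffice. Fix any sample statistics and any reduced load sufficiently close to one from below. Then every orientation-preserving embedding of a square in the plane is approximated, with any number of derivatives and in suitable coordinates, by an iterate of the recursion for some monotonic neuron with finitely many states. In the pure retrieval limit this class of maps cannot be enlarged, except by taking limits. As a consequence there are hyperbolic strange attractors, stable under small changes of the parameters, with information dimension arbitrarily close to the maximal value two. These neurons are specially constructed, and we bound neither their number of states nor the size of the basins. Near the reduced load 0.61, six states are enough for positive topological entropy.

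## I. Introduction

Extremely diluted Hebbian networks [1] show two kinds of irregular motion. In the microscopic kind, nearby configurations separate while the order parameters settle down. This already happens with monotonic neurons [1,2]. In the macroscopic kind, the overlap with a stored pattern keeps fluctuating. It was found for non-monotonic neurons by Bollé and Vinck [3], and by Dominguez [4] in a network which infers concepts from samples.

Dominguez observed a cascade of bifurcations and a chaotic attractor of measured dimension 0.81. With three-state monotonic neurons he found only fixed points, and he attributed the complex behavior to the non-monotonicity. Later work treated layered networks [5] and compared the recursion with simulations [6]. For a closely related non-monotonic recursion, Caroppo *et al.* [7] found non-hyperbolic attractors of dimension about 0.95. Their chaos is fragile, in the sense that periodic windows appear to be dense. These descriptions of the attractors are numerical. Other routes to macroscopic chaos use synapses of higher order [8] or synapses which depend on the activity [9]. We know of no earlier example of macroscopic chaos in the model of Ref. [4] with monotonic neurons.

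Here we ask how complex that model can be when the neurons are monotonic. We show that, at suitable loads, it reproduces every structurally stable behavior of orientation-preserving planar diffeomorphisms. In particular its chaos can be robust, and the dimension can be as close to two as we like.

The notion of universality that we use is due to Turaev [10,11]. From him and from Ref. [12] we take three ideas:

- rescaling near very flat tangencies;
- approximation by Hénon-like maps;
- the use of two one-dimensional factors to produce a variable Jacobian.

Those works are free to perturb the map itself. We can change only the input/output (I/O) function, which must remain monotonic and which acts through Gaussian averages. Most of the proof consists in obtaining enough control under these restrictions.

The model and the theorems are stated in the next section. The proofs are in Section III, and the consequences for attractors are drawn in the last section.

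## II. The model

The neurons are updated in parallel through an odd I/O function $F_0$. The synapses store $s$ samples $\eta^{\mu\rho}_i=\xi^\mu_i\lambda^{\mu\rho}_i$ of each binary concept $\xi^\mu$. The variables $\lambda^{\mu\rho}_i\in\{0,\pm1\}$ are independent, with mean $b>0$ and mean square $a$. The load $\alpha$ is the number of concepts per connection.

Suppose that the state overlaps symmetrically with the samples of a single concept. In the extremely diluted limit, the retrieval overlap, the activity and the overlap with the concept obey [4]

$$
m_{t+1}=\langle x_sF_0(\Lambda_t)\rangle,\qquad Q_{t+1}=\langle F_0^2(\Lambda_t)\rangle,\qquad M_{t+1}=\langle F_0(\Lambda_t)\rangle, \tag{1}
$$

$$
\Lambda_t=sa^2m_tx_s+z\sqrt{v_t},\qquad v_t=\alpha s[a^2+(s-1)b^4]Q_t .
$$

Here $x_s=(as)^{-1}\sum_\rho\lambda^{1\rho}$, and $z$ is an independent standard Gaussian with density $\varphi$. In Ref. [4], $x_s$ is then replaced by a Gaussian of the same mean and variance. Our results hold with or without this replacement. We take Eq. (1) as the definition of the dynamics.

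Put $e_0=a+(s-1)b^2$, $F=e_0F_0$, $x=a\sqrt{s/e_0}\,x_s$ and $m=a\sqrt{se_0}\,m_t$. The recursion becomes

$$
T(m,v)=\big(\langle xF(h)\rangle,\ \beta\langle F^2(h)\rangle\big),\qquad h=mx+\sqrt v\,z, \tag{2}
$$

with the *reduced load* $\beta=\alpha s[a^2+(s-1)b^4]/e_0^2$.

We shall use only that $\langle x^2\rangle=1$ and that $x=x_0+\sqrt\kappa\,z'$, with $x_0$ bounded, $z'$ an independent standard Gaussian, and $0\le\kappa<1$. The Gaussian part of the field then has variance

$$V=v+\kappa m^2 .$$

The microscopic variables do not enter the proofs, and their letters will be reused.

A *staircase* is an odd, nondecreasing, nonzero step function with finitely many states. For such a function the quadrant $m,v>0$ is invariant. On it $M_t>0$, since the law of $x$ favors each positive value over its negative. Replacing $F$ by $\ell F(\cdot/\ell)$ only rescales $m$ and $v$, so the states can always be normalized to $[-1,1]$.

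**Theorem 1.** *For every choice of the sample statistics there is $\beta_0<1$ with the following property. Let $\beta_0<\beta<1$, let $\Phi$ be a smooth orientation-preserving embedding of the square $\mathbb I=[-1,1]^2$ in the plane, and let $r\ge1$ and $\delta>0$. Then there are a staircase $F$, an integer $L$, and a smooth embedding $\Theta$ of a disc containing $\mathbb I\cup\Phi(\mathbb I)$ in its interior into the quadrant $m,v>0$, such that*

$$\|\Theta^{-1}\circ T^L\circ\Theta-\Phi\|_{C^r(\mathbb I)}<\delta .$$

The pure retrieval model has $s=a=1$, so that $|x|=1$. There the theorem is optimal.

**Proposition.** *If $|x|=1$ and the staircase has at least three states, then $T$ is an orientation-preserving embedding of the half-plane $v>0$.*

*Proof.* By oddness we may take $x=1$. Put $\sigma=\sqrt v$. Let the steps be at $\theta_1<\theta_2<\cdots$, with heights $J_i$ and midvalues $\bar F_i$. Set $z_i=(\theta_i-m)/\sigma$ and $w_i=J_i\varphi(z_i)/\sigma$. For $(m',v')=T(m,v)$, differentiation gives

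$$\frac{\partial(m',v')}{\partial(m,\sigma)}=2\beta\sum_{i<j}w_iw_j(z_j-z_i)(\bar F_j-\bar F_i)>0 .$$

At fixed $\sigma$, the function $m'$ increases strictly with $m$, and its range does not depend on $\sigma$. Each level set of $m'$ is therefore a graph over $\sigma>0$. Along it $v'$ is strictly monotonic, so $T$ is injective. ∎

With two states the activity is constant, and $T$ reduces to an increasing map of an interval. Still, few states are needed for chaotic orbits.

**Theorem 2.** *For every choice of the sample statistics there are staircases with at most six states, and loads arbitrarily close to a constant $\beta_1\approx0.61$, with the following property. There are a box $\mathcal R$ in the quadrant $m,v>0$ and an integer $L_0$ such that every sequence of integers $\ge L_0$ is the sequence of return times of some orbit to $\mathcal R$. The map $T$ has positive topological entropy on a compact invariant subset of the quadrant.*

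## III. Diluted dynamics

The orbits that we construct consist of bursts. At low activity the overlap grows, and this drives the activity up. At high activity the overlap decays, and the activity then falls again.

We first build a heteroclinic cycle which organizes this motion. We then shape its return map by changing $F$ at very small fields, and finally add one step at a very large field.

### A. Cycles and their splitting

By parity and the heat equation,

$$T(m,v)=\big(mC(v)+O(m^3),\ f(v)+f'(v)m^2+O(m^4)\big), \tag{3}$$

where $C(v)=\langle zF(\sqrt v z)\rangle/\sqrt v$ and $f(v)=\beta\langle F^2(\sqrt vz)\rangle$. The axis $m=0$ is invariant.

We consider two fixed points $O=(0,v_O)$ and $S=(0,v_S)$, with $v_O<v_S$ and $f(v)<v$ between them. Their multipliers are to satisfy

$$g=C(v_O)>1>\nu=f'(v_O)>0,\qquad \lambda=f'(v_S)>1>c=C(v_S)>0 .$$

We write $\gamma=C'(v_S)$ and define $\chi$ by $\lambda=c^{-\chi}$.

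We say that $T$ *has a cycle* if, in addition, $W^u(O)$ meets $W^s(S)$ transversally along an orbit in $m>0$ at whose points $T$ is a local diffeomorphism. The case $v_O=0$ will arise only for smooth $F$ which are linear near zero and near infinity. Then $T$ is smooth up to $v=0$, and we extend it smoothly across that line.

Our examples are close to planar flows, so the two manifolds might coincide. The first lemma separates them. Where both manifolds are graphs over $v$, let $\Delta(v)$ be the gap between them.

**Lemma 1.** *Let $F$ be odd and of at most linear growth. Suppose that it agrees with an affine function on some subinterval of $(0,\infty)$, but not almost everywhere on $(0,\infty)$.*

*Suppose that branches of $W^u(O)$ and $W^s(S)$ coincide, and that $T$ is a local diffeomorphism along this curve. Let the curve contain an arc with $dm/dv\neq0$, each of whose values of $V$ is taken only once on the closure of the curve. Let $v_1,v_2$ label points of the arc which lie on different orbits and have their images on the arc.*

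*Then, for any constants $k_1,k_2$, the first variation of $\Delta(v_1)+k_1\Delta(v_2)+k_2\gamma$ under an odd perturbation $\phi$ of $F$ is $\int_0^\infty\phi\,\mathcal K\,dh$, with a kernel $\mathcal K$ which is not almost everywhere zero.*

*Proof.* By the Melnikov formula, the variation of $\Delta(v_1)+k_1\Delta(v_2)$ is

$$\sum_i\big[a_i\langle x\phi(h_i)\rangle+b_i\langle F(h_i)\phi(h_i)\rangle\big].$$

The sum runs over the points of the two orbits, and $h_i$ is the field at the point $i$. The pair $(a_i,b_i/2\beta)$ is the conormal to the curve at the image of that point, transported by $DT$. It decays exponentially at both ends. At the point labelled $v_1$ we have $b_i\ne0$, because $dm/dv\neq0$ at its image. The variation of $\gamma$ adds similar terms, whose kernels are polynomials times a Gaussian of variance $v_S$.

Thus $\mathcal K=\mathcal K_1+F\mathcal K_2$. Both $\mathcal K_1$ and $\mathcal K_2$ are analytic on $(0,\infty)$, because their series converge locally uniformly in $|\arg h|<\pi/4$.

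Suppose that $\mathcal K=0$, and let $\ell$ be the affine function in the hypothesis. Analyticity gives $\mathcal K_1+\ell\mathcal K_2\equiv0$. Hence $(F-\ell)\mathcal K_2=0$ almost everywhere, and so $\mathcal K_2\equiv0$. Its cosine transform gives

$$\sum_ib_i\,e^{-V_ik^2/2}\langle\cos(km_ix_0)\rangle+P(k^2)e^{-v_Sk^2/2}=0$$

for some polynomial $P$. Multiply by $ke^{-\zeta k^2/2}$, with $\zeta>0$, and integrate over $k>0$. The term $i$ becomes

$$b_i\sum_{j\ge0}\frac{(-2)^jj!}{(2j)!}\,\frac{\langle(m_ix_0)^{2j}\rangle}{(\zeta+V_i)^{j+1}} .$$

This function is holomorphic except at $-V_i$, where its residue is $b_i$. The last term has a pole only at $-v_S$.

The identity continues analytically to the complement of a countable compact set. For the point labelled $v_1$, the singularity $-V_i$ is isolated and belongs to no other term. Its residue gives $b_i=0$, a contradiction. ∎

We use the lemma as follows. Suppose that a parameter $p$ carries one manifold across the other, with $\partial_p\Delta\ne0$ on an arc which contains many fundamental domains. The equation $\Delta=0$ defines a function $p(v)$. Wherever $p'(v)\neq0$, the intersection is transversal.

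If $p(v)$ is constant, the manifolds coincide at that parameter. The lemma then provides $\phi$ such that $p(v_1)\ne p(v_2)$ for $F+q\phi$ and all small $q>0$. In either case we obtain a cycle. The term $k_2\gamma$ allows us to maintain $\gamma=0$ throughout by means of a second parameter. Since $\mathcal K\neq0$, we may choose $\phi$ to be smooth with compact support away from zero, or to be a step $\operatorname{sgn}(h)\mathbf 1_{|h|>\theta}$.

### B. A cycle for nearly linear neurons

There is $\delta_0>0$ such that $|F'-1|<\delta_0$ implies $\det DT>0$ in the region $m^2<v$. Indeed, the rows of $\partial T/\partial(m,\sigma)$ are then $(1,0)+O(\delta_0)$ and $2\beta[(m,\sigma)+O(\delta_0\sigma)]$.

We call $F$ *admissible* if it satisfies two conditions:

- It is smooth, odd, linear near zero and near infinity, and $\sup|F'-1|<\delta_0$.
- The map $T$ has a cycle with $v_O=0$ and $\chi<2$, whose transversal orbit lies in $m^2<v$.

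In this case $g=F'(0)$ and $\nu=\beta g^2$.

**Lemma 2.** *For every $\beta<1$ sufficiently close to one there is an admissible $F$ with $\gamma=0$.*

*Proof.* Take smooth even bump functions $\psi_1,\psi_2$ supported away from zero, and put

$$D_i(v)=\langle z^2\psi_i^2(\sqrt vz)\rangle=\int h^2\psi_i^2(h)\,v^{-3/2}\varphi(h/\sqrt v)\,dh .$$

As a function of $v$, the integrand increases up to a nondegenerate maximum at $h^2/3$. If $\psi_1$ is narrow, $D_1$ therefore increases up to a nondegenerate maximum at some $v_*$. If $\psi_2$ is supported far out, then $D_2'>0$ on $(0,v_*+1]$.

Write $\beta=1-\varepsilon$, and for a small $\delta>0$ set

$$F(h)=\frac h{\sqrt\beta}\Big[1+\varepsilon\delta\big(\psi_2^2(h)-p_2\big)+\sqrt{8\varepsilon p_1}\,\psi_1(h)\cos(\varepsilon^{-1/4}h)\Big]^{1/2}.$$

Then $F'\to1$ uniformly as $\varepsilon\to0$.

Put $m=\sqrt\varepsilon\,y$ and expand the square root to order $\varepsilon$. By integration by parts, the oscillating terms contribute to Eq. (2) less than any power of $\varepsilon$. The estimates hold with all derivatives down to $v=0$, since the nonlinear terms are supported away from $h=0$. We find $T=\mathrm{id}+\varepsilon\mathcal X+o(\varepsilon)$, smoothly in the variables and parameters on compact sets, where $\mathcal X$ is the vector field

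$$\dot y=\tfrac12y\,[1-p_1D_1+\delta(D_2-p_2)],\qquad \dot v=y^2+\delta v\,(D_2-p_2). \tag{4}$$

This field vanishes at the origin and at $(0,v_S)$, where $D_2(v_S)=p_2$. We take $p_2$ near $D_2(v_*)$ and $p_1$ near $v_*/\int_0^{v_*}D_1$. Then $p_1D_1(v_S)>1$.

At $\delta=0$ the strong unstable manifold of the origin and the strong stable manifold of $(0,v_S)$ are

$$y^2=\int_0^v(1-p_1D_1),\qquad y^2=\int_v^{v_S}(p_1D_1-1).$$

Their gap in $y^2$ is $\int_0^{v_S}(1-p_1D_1)$. The limit of $\gamma/\varepsilon$ is $-p_1D_1'(v_S)/2$. Thus the condition $\gamma=0$ determines $p_2$ nondegenerately. On this condition the gap passes through zero with nonzero derivative in $p_1$.

These facts persist for small $\delta>0$, by the smooth dependence of strong invariant manifolds on parameters. Both equilibria are now saddles, with $\dot v<0$ on the axis between them. Fix such a $\delta$.

The same facts persist for $T$ when $\varepsilon$ is small, since $T^{\lfloor1/\varepsilon\rfloor}$ converges smoothly to the time-one map of (4). Moreover $\chi=O(\delta)$, and $m^2=O(\varepsilon v)$ along the manifolds.

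The variable $v$ increases along the limiting connection, and $V=v+O(\varepsilon)$. Lemma 1 therefore applies on an arc where $p_1D_1<1$. It gives a cycle with $\gamma=0$. ∎

*Remark.* For an admissible $F$, the numbers $c,\lambda,\gamma$ can be varied independently by three smooth perturbations with compact support away from zero.

To see this, consider the variations of $C,C',f,f'$ at the point $v_S$. Up to a common Gaussian factor, their kernels span the functions $h,\ h^3,\ F,\ h^2F$. These four functions are linearly independent, since $F=gh$ near zero but not everywhere. The displacement of $v_S$ involves only the variation of $f$, so the claim follows.

### C. Control through small fields

From now on $\beta$ is fixed close to one.

**Lemma 3.** *Let $F$ be admissible, and let $I\subset(0,-\frac12\ln\beta)$ be a compact interval with $\ln g$ in its interior. There is $\delta_1>0$ with the following property. Let $\phi$ be smooth, zero near $+\infty$ and constant near $-\infty$, with $|\phi'|\le\delta_1$ and $\ln g+\phi\in I$. Then*

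$$F_L(h)=F(h)\exp\phi(L+\ln|h|)$$

*is admissible for all large $L$. This holds uniformly for compact families of such $\phi$, and for small perturbations of $F$ as in the Remark.*

*Proof.* As $L\to\infty$, the map of $F_L$ converges smoothly to that of $F$ on compact subsets of $v>0$. Only small $v$ needs attention.

In the variables $\tau=\frac12\ln v$ and $\rho=m^2/v$, a linear neuron of slope $g_1$ acts by

$$\tau\mapsto\tau+\ln g_1+\tfrac12\ln[\beta(1+\rho)],\qquad \rho\mapsto\frac{\rho}{\beta(1+\rho)} .$$

If $\ln g_1\in I$, then $\tau$ decreases on the line $\rho=0$. On the invariant line $\rho_*=1/\beta-1$ the map is a translation towards larger $\tau$, with transverse contraction $\beta$.

In the interval on which $F$ is linear, $F_L(h)/h$ differs from its value at $h=e^\tau$ by $O(\delta_1|\ln|h|-\tau|)$. Now differentiate the Gaussian kernel in Eq. (2). At each point with $\tau\le\tau_0$ and $\rho\le1$, the map of $F_L$ and its first derivatives are close to those of a linear neuron with $\ln g_1\in I$. The error is uniform in $L$, and is as small as we like if $\delta_1$ is small and $\tau_0$ is very negative.

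It follows that $f(v)<v$ in this region. It also follows that graphs of small slope near $\rho=\rho_*$ are mapped to graphs of the same kind. In particular $W^u(O)$ is such a graph for $\tau\le\tau_0$.

By the transverse contraction, any such graphs, started at $\tau=-\ell$ and iterated up to $\tau_0$ with the map of $F$, converge in $C^1$ to the unstable manifold for $F$ as $\ell\to\infty$. Let $L\to\infty$ first and then $\ell\to\infty$. We conclude that the unstable manifolds for $F_L$ converge in $C^1$ on compact pieces. The transversal intersection therefore persists. ∎

Parametrize the axis below $S$ by $v(\xi)$, $\xi>0$, where $v(\lambda\xi)=f(v(\xi))$, $v(0)=v_S$ and $v'(0)=-1$. Define

$$W(\xi)=\lim_{k\to\infty}\nu^{-k}v(\lambda^k\xi),\qquad \Gamma(\xi)=\prod_{k<0}\frac{C(v(\lambda^k\xi))}{c}\,\prod_{k\ge0}\frac{C(v(\lambda^k\xi))}{g}. \tag{5}$$

These functions are smooth and positive, and $W'<0$. The function $\Gamma$ measures the amplification of a small overlap while the activity falls from $S$ to $O$.

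**Lemma 4.** *For any $N$ and $d$ there are an admissible $F_*$ and points $0<\xi_1<\dots<\xi_N$ such that:*

1. *$\gamma=0$, $\chi$ is irrational, and $\nu=g^{-\chi}$;*
2. *the $d$-jet of $\ln\Gamma$ vanishes at each $\xi_j$;*
3. *$F_*$ lies in a smooth finite-dimensional family of admissible functions, with fixed $g$, on which $c,\lambda,\gamma$ and these $N$ jets are coordinates.*

*Proof.* Start from Lemma 2, and use the Remark to make $\chi$ irrational while keeping $\gamma=0$. Use Lemma 3 to change the slope at zero to $g=\beta^{-1/(2+\chi)}$. This moves $c,\lambda,\gamma$ arbitrarily little, and the Remark restores them. Property 1 now holds.

Put $\omega=-\frac12\ln\nu$ and $\eta=\ln m$. Consider the I/O function $gh\exp\phi(\ln|h|)$, with $\phi$ of compact support. Its dynamics, linearized in $m$, is

$$U_\phi(\tau,\eta)=\Big(\tau-\omega+\tfrac12\ln\big\langle z^2e^{2\phi(\tau+\ln|z|)}\big\rangle,\ \ \eta+\ln g+\ln\big\langle z^2e^{\phi(\tau+\ln|z|)}\big\rangle\Big).$$

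The difference $U_\phi-U_0$ is $O(e^{-3|\tau|})$, with all derivatives. Hence the scattering map

$$\Sigma_\phi=\lim_{k\to\infty}U_0^{-k}U_\phi^{2k}U_0^{-k}$$

exists and is smooth. The same summable bound gives two facts as $L\to\infty$ through multiples of $\omega$. In both, the convergence is smooth, also in parameters.

- The map $\Sigma_{\phi_1+\phi_2(\cdot+L)}$ tends to $\Sigma_{\phi_2}\circ\Sigma_{\phi_1}$.
- On passing from $F$ to $F_L$, the curve $(\tau,\eta)(\xi)=(\frac12\ln W,\ln\Gamma)$ is replaced in the limit by its image under $\Sigma_\phi$.

To first order in $q$,

$$\Sigma_{q\phi}(\tau,\eta)=(\tau,\eta)+qY(\tau)\,(1,1)+O(q^2),\qquad Y(\tau)=\sum_{k\in\mathbb Z}\big\langle z^2\phi(\tau-k\omega+\ln|z|)\big\rangle .$$

The function $Y$ is obtained from the periodization of $\phi$ by multiplying the Fourier coefficient of frequency $\zeta$ by $\langle|z|^{2+i\zeta}\rangle$. This factor is a nonzero multiple of Euler's gamma function at $(3+i\zeta)/2$, so it never vanishes. Every trigonometric polynomial $Y$ of period $\omega$ therefore occurs.

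Let $R$ be any diffeomorphism of the line which commutes with translation by $\omega$. It is the time-one map of a time-dependent periodic vector field. Approximate that field by trigonometric polynomials, and apply Euler's scheme with a small step $q$. Each step is realized up to $O(q^2)$ by some $\Sigma_{q\phi}$.

Place these perturbations far apart. We obtain functions $\phi$, meeting the hypotheses of Lemma 3, for which $\Sigma_\phi$ approximates with any number of derivatives the map

$$(\tau,\eta)\mapsto\big(R(\tau),\ \eta-\tau+R(\tau)\big). \tag{6}$$

By Eq. (5), the difference $\eta-\tau$ increases by $\ln(g/c)+\omega>0$ when $\xi$ is multiplied by $\lambda$. On some short interval it thus has positive derivative, while $\tau'<0$. We may therefore choose $R$ so that

$$R(\tau(\xi))=\tau(\xi)-\eta(\xi)$$

on that interval. The map (6) makes $\ln\Gamma$ vanish identically there. Take the points $\xi_j$ in this interval.

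Append one more perturbation $\sum_ie_i\phi_i$. Choose the $\phi_i$ so that the $d$-jets of the corresponding $Y_i$, at the $N$ points $R(\tau(\xi_j))$, form a basis of all such jets. This is possible by trigonometric interpolation. Let $p$ denote the three parameters of the Remark.

In the limit of all these approximations, the map $(p,e)\mapsto(c,\lambda,\gamma,\text{jets})$ takes the required value at the origin. Its derivative there is block triangular and invertible. Any sufficiently good $C^1$ approximation of this map takes the same value at a nearby point, with invertible derivative. That point defines $F_*$. ∎

### D. The return map

For a polynomial $P$ write $H_P(u,s)=(P(u)-s,\ u)$. We use two published results.

- Every smooth diffeomorphism of the plane with Jacobian one can be approximated in $C^r$, on any compact set, by compositions of maps $H_P$ (Ref. [10]; Lemma 2 of Ref. [11]).
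- Let a smooth family of maps have, at one parameter value, a hyperbolic fixed point without resonances. For any finite order of smoothness, the family is linearized near that value by charts which have that smoothness jointly in the point and the parameters [13].

We also note that every matrix in $SL_2(\mathbb R)$ is a product of four linear maps $H_P$. Three factors with slopes $p_1,p_2,p_3$ give the off-diagonal entries $1-p_2p_3$ and $p_1p_2-1$, and the lower right entry $-p_2$. This covers all matrices whose lower right entry is nonzero. A fourth factor removes the restriction.

Let

$$\Psi(u,s)=(u-e^{-u},\ s).$$

**Lemma 5.** *Let $A$ be a smooth diffeomorphism of the plane with constant Jacobian $B>0$. On any compact set, $\Psi\circ A$ can be approximated in $C^r$ by an iterate of $T$, written in a chart of the quadrant $m,v>0$, for an odd nondecreasing $F$ of linear growth.*

We realize $A$ in this subsection and $\Psi$ in the next. Approximate $A/\sqrt B$ by a composition of $N-8$ maps $H_P$ of degree at most $d$, with $d\ge2$. Apply Lemma 4 with these $N$ and $d$.

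Since $\chi$ is irrational, neither saddle is resonant. Take linearizing charts of sufficiently high smoothness,

$$(\xi,\mu)\mapsto(\lambda\xi,c\mu)\ \text{ at }S,\qquad (w,y)\mapsto(\nu w,gy)\ \text{ at }O,$$

tangent to $(v_S-v,m)$ and to $(v,m)$ respectively. Extend them along the axis by the dynamics. The change of chart is

$$w=\hat W(\xi,\mu),\qquad y=\mu\hat\Gamma(\xi,\mu),$$

where $\hat W$ and $\hat\Gamma$ reduce to the functions (5) at $\mu=0$.

A fixed iterate of $T$ takes a point $(w,y)=(0,y_0)$ of the transversal orbit to a point $(\xi,\mu)=(0,\mu_0)$. Near these points we can write it as

$$\xi=X(w,y),\qquad \mu=Z(w,\xi).$$

Here $X_y\neq0$ by transversality, and $Z_w\neq0$ by invertibility. Derivatives of $X$ and $Z$ below are taken on that orbit.

Let $n\to\infty$, and put $t=\lfloor n\ln(1/c_*)/\ln g\rfloor$, where $c_*$ is the value of $c$ for $F_*$. Fix the two coordinates $c$ and $\lambda$ by

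$$g^tc^n=G,\qquad \nu^t\lambda^n=K. \tag{7}$$

Here $K>0$ is a constant to be chosen, and $G$ is a free parameter near $G_*=y_0/\mu_0$. Since $\nu=g^{-\chi}$, both $c$ and $\lambda$ tend to their values for $F_*$.

Write now $\varepsilon=\lambda^{-n}$ and $\mu=c^n(\mu_0+\varepsilon\vartheta)$. A *burst* starts near $\xi=\xi_j$. It consists of $t$ steps in the chart of $O$, the fixed iterate, and $n$ steps in the chart of $S$. It acts by

$$\bar\xi=\varepsilon^{-1}X\big(K\varepsilon\hat W,\ G(\mu_0+\varepsilon\vartheta)\hat\Gamma\big)=:\varepsilon^{-1}X_n(\xi,\varepsilon\vartheta),$$

$$\bar\vartheta=\varepsilon^{-1}\big[Z(K\varepsilon\hat W,\varepsilon\bar\xi)-\mu_0\big]=:Z_n(\xi,\vartheta,\bar\xi).$$

With all the derivatives that we need, including those in the remaining parameters,

$$X_n(\xi,\zeta)\to X\big(0,G(\mu_0+\zeta)\Gamma(\xi)\big),\qquad Z_n\to KZ_wW(\xi)+Z_\xi\bar\xi. \tag{8}$$

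Take the index $j$ modulo $N$. Define bounded centers $\vartheta_j$ by $\vartheta_{j+1}=Z_n(\xi_j,\vartheta_j,\xi_{j+1})$. These equations are solved by contraction, since $\partial_\vartheta Z_n\to0$.

Put $\varrho=\varepsilon^{1/(d-1/2)}$. Given polynomials $Q_j$ of degree at most $d$, we require that

$$X_n(\xi,\varepsilon\vartheta_j)\quad\text{and}\quad\varepsilon\Big[\xi_{j+1}+\varrho\,Q_j\Big(\frac{\xi-\xi_j}\varrho\Big)\Big]\quad\text{have the same $d$-jet at }\xi_j. \tag{9}$$

The jets of the second expression tend to zero, since $\varepsilon\varrho^{1-d}=\varrho^{1/2}$. By (8), the jets of the first converge to a function of the parameters which vanishes at $(F_*,G_*)$. Together with $\gamma$, this function is a submersion. Indeed, the jets of $\ln\Gamma$ are coordinates, and $G$ absorbs the dependence of $y_0/\mu_0$ on the parameters.

Hence Eq. (9) has solutions which tend to $(F_*,G_*)$. We can also impose at the same time one further equation which converges in $C^1$ to a nonzero multiple of $\gamma=0$. This freedom will be used in the next subsection.

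Near the $j$th center put $\xi=\xi_j+\varrho u$ and $\vartheta=\vartheta_j-\varrho s/k_0$, where $k_0=G_*X_y$. In these variables the Taylor remainder in (9) is $O(\varrho^d/\varepsilon)=O(\varrho^{1/2})$ in $C^r$. The burst therefore converges, in $C^r$ on compact sets, to

$$\bar u=Q_j(u)-s,\qquad \bar s=B_ju-k_0Z_\xi\bar u,\qquad B_j=-k_0KZ_wW'(\xi_j).$$

The Jacobian $B_j$ is nonzero. It is positive because $T$ preserves orientation along the cycle. Choose $K$ so that $\prod_jB_j=B$.

The shear $\mathcal L(u,s)=(u,s+k_0Z_\xi u)$ conjugates the limiting burst to $\operatorname{diag}(1,B_j)\circ H_{P_j}$, where $P_j$ is an arbitrary polynomial of degree at most $d$. Moving a diagonal matrix past $H_P$ interchanges its entries and rescales $P$. Thus the $N$ bursts together converge to

$$\mathcal L^{-1}\circ\mathsf D\circ H_{\tilde P_N}\circ\dots\circ H_{\tilde P_1}\circ\mathcal L .$$

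Here $\mathsf D$ is a fixed diagonal matrix of determinant $B$, and the polynomials $\tilde P_j$, of degree at most $d$, are at our disposal.

Use the first four factors to produce $\mathcal L^{-1}$, and the last four to produce $\sqrt B\,\mathsf D^{-1}\mathcal L$. Use the others for the chosen approximation of $A/\sqrt B$. The composition then approximates $A$.

### E. One distant step

We now add to $F$ a step so far out that it is felt only at the instant when $V$ is largest.

*The highest point.* By Eq. (3), on $W^s(S)$ we have $v_S-v=\lambda m^2/(\lambda-c^2)+o(m^2)$. Therefore, for $\xi\ge0$,

$$v_S-V=(\xi+\kappa_1\mu^2)(1+o(1))\quad\text{near }S,\qquad \kappa_1=\frac{\lambda}{\lambda-c^2}-\kappa>0 .$$

We call $v_S-V$ the *depth*. Since $F^2$ increases with $|h|$, the value of $V$ after one step is at least $f(V)$. So the set $V\ge v_S$ is forward invariant, and the depth is positive on the whole transversal orbit. Along the bursts, the depth is thus bounded below away from $S$, and $m^2$ is everywhere at most a constant times the depth.

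The last burst ends near the smallest point $\xi_1$. At step $k$ of its passage near $S$, its depth is asymptotic to

$$\xi_1\lambda^{k-n}+\kappa_1\mu_0^2c^{2k}.$$

Let $\chi$ denote the value for $F_*$. By Eq. (7), $\ln\lambda/\ln(1/c)=\chi+(\mathrm{const}+o(1))/n$. So the real minimizer of the expression above is

$$k=\frac{n\chi}{2+\chi}+\mathrm{const}+o(1).$$

Since $\chi$ is irrational, along a subsequence of $n$ this minimizer is within $o(1)$ of an integer. We call that integer $k$, and call the corresponding step the *top*.

The depth at the top is of order $\lambda^{k-n}$. At every other step of the $N$ bursts, the depth exceeds it by at least a fixed factor greater than one.

At the top, our compact set has size of order $\varsigma=\varrho\lambda^{k-n}$ in the variable $\xi$. Since $\lambda^{k-n}$ is of order $\varepsilon^{2/(2+\chi)}$ and $\chi<2$,

$$\varsigma^2=o(\varepsilon\varrho). \tag{10}$$

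*The last parameter.* Write $\mu=m\,e^{\ell(m,v)}$ near $S$. The linearization equation gives $\partial_v\ell(S)=-\gamma/[c(\lambda-1)]$. We may therefore impose, together with Eq. (9), the condition

$$\partial_v\ell=0\quad\text{at}\quad(\xi,\mu)=\big(\lambda^{k+1-n}\xi_1,\ c^{k+1}(\mu_0+\varepsilon\vartheta_1)\big). \tag{11}$$

*The step.* Add to $F$ the function $J\operatorname{sgn}(h)\mathbf 1_{|h|>\theta}$, with $J>0$ and

$$\theta^2=\frac{2v_S^2}{\varsigma},\qquad \beta J^2\Pi_*=\lambda\varsigma .$$

Here $\Pi(m,v)=\Pr(|h|>\theta)$, and $\Pi_*$ is its value at the center at the top. The new function is still odd and increasing. Its map differs from the old one by the term $(0,\beta J^2\Pi)$ and by terms linear in $J$.

Let $a_1,a_2,\dots$ denote positive constants. The Gaussian tail bounds give

$$\Pi\le2\exp\Big[-\frac{(\theta-a_1m)^2}{2V}\Big],\qquad \frac{a_2}{\theta}\,e^{-\theta^2/2V_*}\le\Pi_*\le e^{-a_3/\varsigma},$$

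where $V_*$ is the variance at the center at the top. Derivatives add only powers of $\theta/V$.

The terms linear in $J$ are consequently $O(e^{-a_4/\varsigma})$. Next consider a step other than the top, of depth $D$. There $D/\varsigma\ge a_5/\varrho$ and $\theta m=O(\sqrt{D/\varsigma})$. By the gap between the depths, $\Pi/\Pi_*=O(e^{-a_6/\varrho})$, with derivatives.

All these errors are smaller than any power of $\varepsilon$. Composing $O(n)$ steps and rescaling amplifies them by at most a power of $1/\varepsilon$, so they are negligible.

It remains to examine the top. Label its points by the coordinates $(u,s)$ at which they would end the burst without the new step. Then $V=V_*-\varsigma u+o(\varsigma)$, and $m$ varies by $O(m\varsigma)$. Uniformly in $x_0$, the exponents $(\theta\pm mx_0)^2/2V$ therefore differ from their central values by $u+o(1)$. The Gaussian tail expansion gives $\Pi/\Pi_*\to e^{-u}$ in $C^r$.

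Thus the next value of $v$ is raised by $\lambda\varsigma(e^{-u}+o(1))$. This replaces $u$ by $u-e^{-u}+o(1)$.

By Eq. (11), $\ln\mu$ changes only by $O(\varsigma^2)$. By Eq. (10), $s$ then changes by $o(1)$. Both estimates hold in $C^r$.

So the effect of the step is to compose the limiting map of Subsection D with $\Psi$. This proves Lemma 5. ∎

### F. Proof of Theorem 1

We adapt the factorization in Lemma 1 of Ref. [11] so that it uses a single map $A\circ\Psi$ twice. Extend $\Phi$ slightly beyond $\mathbb I$, and let $\mathcal J>0$ be its Jacobian. Choose $k>2\max|\partial_u\ln\mathcal J|$, and for a small $B>0$ put

$$A_1(u,s)=\big(k(u-1),\ Bs/k\big).$$

Define a function $U$ near $\mathbb I$ by

$$B^2\big(1+e^{-k(u-1)}\big)\big(1+e^{-U}\big)=\mathcal J .$$

This is possible when $B$ is small. By the choice of $k$ we have $\partial_uU<0$, so $(U,s)$ are coordinates near $\mathbb I$.

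We complete $U$ to an embedding $E=(U,U_2)$ with Jacobian $B^2(1+e^{-k(u-1)})$. This condition prescribes the derivative of $U_2$ with respect to $s$ at fixed $U$, and that derivative does not vanish. Extend it without zeros to the whole $(U,s)$ plane and integrate.

The map $A_2=E\circ(\Psi A_1)^{-1}$ has Jacobian $B$. The map $\Psi E$ has Jacobian $\mathcal J$, so $A_3=A_1\Phi\circ(\Psi E)^{-1}$ also has Jacobian $B$.

Add a large constant to $U_2$. Then $A_2$ and $A_3$ are defined on disjoint discs and have disjoint images. They therefore extend to a single diffeomorphism $A$ of the plane with Jacobian $B$. To obtain it, first extend them to a diffeomorphism equal to $\sqrt B\cdot\mathrm{id}$ near infinity. Then correct the Jacobian by Moser's argument on the connected complement of the two discs.

On $\mathbb I$ we now have

$$\Phi=(\Psi A_1)^{-1}\circ(\Psi A)^2\circ(\Psi A_1).$$

Lemma 5, on a large compact set, gives the required approximation with an odd nondecreasing $F$ of linear growth.

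Finally, approximate this $F$ almost everywhere by staircases obeying a common linear bound. By dominated convergence, their maps converge with all derivatives on compact subsets of $v>0$. The number of iterations is already fixed, so the approximation survives. It also survives smoothing the chart. ∎

### G. Proof of Theorem 2

We start from the four-state function $F=F_1\operatorname{sgn}(h)\,(1+J\mathbf 1_{|h|>3})$. For it,

$$f(v)=\beta F_1^2\Big[1+(J^2+2J)\Pr\big(|z|>3/\sqrt v\big)\Big],\qquad C(v)=\frac{2F_1}{\sqrt v}\Big[\varphi(0)+J\varphi(3/\sqrt v)\Big].$$

The conditions $f(1)=f'(1)=C(1)=1$ give

$$(J^2+2J)\big[3\varphi(3)-\Pr(|z|>3)\big]=1,$$

so that $J\approx8.766$, $F_1\approx1.142$ and $\beta=\beta_1\approx0.611$. At this point $f''(1)=3$. Also

$$k_1:=-C'(1)=F_1[\varphi(0)-8J\varphi(3)]>0,$$

since $8J\varphi(3)<0.32$ and $\varphi(0)>0.39$.

Multiply $F_1$ by $1+\varepsilon p$, and adjust $\beta$ so that $\beta F_1^2$ is multiplied by $1-\frac32\varepsilon^2$. Put $v=1+\varepsilon u$ and $m=\varepsilon y$. By Eq. (3), $T=\mathrm{id}+\varepsilon\mathcal X+O(\varepsilon^2)$ smoothly, where $\mathcal X$ is

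$$\dot u=\tfrac32(u^2-1)+y^2,\qquad \dot y=y\,(p-k_1u).$$

This is a classical normal form [14], with saddles at $u=\pm1$, $y=0$. At $p=0$ they are joined by the curve $y^2=(\frac32+k_1)(1-u^2)$, on which $\dot u=k_1(1-u^2)>0$.

The Melnikov integrand for $p$ is a positive weight times $y\dot u$. So $p$ carries one manifold across the other with nonzero speed. As in Lemma 2, the same holds for $T$ when $\varepsilon$ is small. Lemma 1 now gives a cycle after adding at most one small positive step and its mirror image. The resulting staircase has at most six states.

Planar saddles have $C^1$ linearizing charts [15]. Use the notation of Subsection D for these charts, and let $\mathcal R$ be a small box $|w|\le\delta$, $|X(w,y)|\le\delta$ around $(0,y_0)$. Say that a path in $\mathcal R$ *crosses* it if $X$ runs from $-\delta$ to $\delta$.

Consider a point of $\mathcal R$ at which $X$ is positive and of order $\lambda^{-n}$. After $L>n$ steps its coordinates are of order

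$$w\asymp\nu^{L-n},\qquad y\asymp c^ng^{L-n},$$

as long as it has not left the chart of $O$. For a given large $L$, the second quantity is of order one when $n=L\ln g/\ln(g/c)+O(1)$.

Along a crossing path, let $n$ decrease through a sufficiently long bounded range around this value. Then $y$ passes from below the box to above it, while $w$ tends to zero with $L$. So, for every $L\ge L_0$, each crossing path contains a subpath whose image under $T^L$ is again a crossing path.

In between, these orbits follow the cycle once and avoid a fixed neighborhood of $\mathcal R$. Nested subpaths therefore realize any sequence of return times $\ge L_0$.

The orbits with return times in $\{L_0,L_0+1\}$ remain in a compact subset of the quadrant, and different sequences give separated orbits. The entropy is at least $\ln2/(L_0+1)$. ∎

## IV. Attractors and conclusions

Theorem 1 transfers to the network every property of planar embeddings which survives small smooth perturbations and changes of coordinates. We state the case which bears on Refs. [4,7].

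**Corollary.** *Fix the sample statistics, a load $\beta\in(\beta_0,1)$ and $\delta>0$. There is a staircase for which an iterate of $T$ has a uniformly hyperbolic attractor with $M_t>0$. The natural (Sinai–Ruelle–Bowen) measure of this attractor has a positive Lyapunov exponent and information dimension greater than $2-\delta$. These properties persist under small changes of the load, of the sample statistics and of the steps.*

*Proof.* Hyperbolic attractors are structurally stable, and the exponents of their natural measures vary continuously in the $C^2$ topology. By Young's formula [16], the dimension is $1+\lambda_+/|\lambda_-|$, where $\lambda_\pm$ are the two exponents. So, by Theorem 1, we need only one planar example.

We use the construction of Plykin attractors from the torus (Section 17.2 of Ref. [17]). Take the automorphism $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, with leading eigenvalue $\Lambda$. Turn its four half-integer fixed points into sources, by a modification along the stable direction in discs of radius $\varrho$. Pass to the quotient by $\pm1$, which is a sphere, and remove one source.

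The unstable exponent remains $\ln\Lambda$, and the natural measure is the measure of maximal entropy. On the torus, the semiconjugacy to the automorphism carries this measure to Lebesgue measure and moves points by $O(\varrho)$. The modified discs therefore have measure $O(\varrho^2)$.

The logarithm of the stable derivative is bounded independently of $\varrho$. Hence $\lambda_-\to-\ln\Lambda$ as $\varrho\to0$, and the dimension tends to two. ∎

Non-monotonicity is therefore not necessary for the non-steady phase in which the network keeps a positive overlap with a concept. Nor do the fragility and the low dimension reported in Refs. [4,7] follow from the form of the recursion. In the pure retrieval model, at the loads of Theorem 1, the effect of monotonicity is known exactly: the recursion is injective and preserves orientation, and its iterates approximate every map with these two properties.

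Our statements concern the recursion (1), in which the limit of a large network has already been taken and only one concept has a macroscopic overlap. The examples have small overlaps and long bursts. We give no useful lower bound on their Lyapunov exponent per step or on the size of their basins. They are thus consistent with the observation [4] that simple non-monotonic neurons become chaotic much more readily.

Theorem 2 gives a chaotic invariant set for six states, but does not assert that it attracts. The least number of monotonic states which allows chaos remains open. In particular, we have neither proved nor disproved the absence of a non-steady phase for three states, which was found numerically in Ref. [4].

## References

[1] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[2] D. Bollé, G. M. Shim, B. Vinck and V. A. Zagrebnov, J. Stat. Phys. **74**, 565 (1994).

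[3] D. Bollé and B. Vinck, Physica A **223**, 293 (1996).

[4] D. R. C. Dominguez, Phys. Rev. E **54**, 4066 (1996); arXiv:cond-mat/9801312.

[5] D. R. C. Dominguez and W. K. Theumann, J. Phys. A **30**, 1403 (1997).

[6] M. S. Mainieri and R. Erichsen Jr., arXiv:cond-mat/0202097.

[7] D. Caroppo, M. Mannarelli, G. Nardulli and S. Stramaglia, Phys. Rev. E **60**, 2186 (1999); arXiv:cond-mat/9905438.

[8] N. Lemke, J. J. Arenzon and F. A. Tamarit, arXiv:cond-mat/9401003.

[9] J. Marro, J. J. Torres and J. M. Cortes, arXiv:q-bio/0604020.

[10] D. Turaev, Nonlinearity **16**, 123 (2003).

[11] D. Turaev, Commun. Math. Phys. **335**, 1235 (2015); arXiv:1009.0858.

[12] S. Gonchenko, D. Turaev and L. Shilnikov, Nonlinearity **20**, 241 (2007).

[13] F. Takens, Topology **10**, 133 (1971); Yu. S. Ilyashenko and S. Yu. Yakovenko, Russian Math. Surveys **46**(1), 1 (1991).

[14] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields* (Springer, 1983), Section 7.4.

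[15] P. Hartman, Bol. Soc. Mat. Mexicana **5**, 220 (1960).

[16] L.-S. Young, Ergodic Theory Dynam. Systems **2**, 109 (1982).

[17] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge University Press, 1995).
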